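# Is a Search Needed to Reduce Policy Evaluation to Policy Selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning usually ends with a choice among candidate policies, made from logged data alone. Liu, Nagarajan, Patterson and White showed that this offline policy selection (OPS) problem is, in the worst case, as hard as off-policy evaluation (OPE). Their proof locates the value of a policy by an adaptive bisection search. We give a proof with no search. We ask the selection algorithm to compare the policy with every reward on a fixed grid, and output the point where the running sum of its answers peaks. One application of Markov's inequality shows that this point is accurate, however the answers are correlated. After a majority vote of constant size, we obtain the full theorem, without its logarithmic loss in the failure probability. We also show by example that bisection on a single dataset needs an extra argument about adaptivity, which our proof avoids.

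## 1 Introduction

In offline reinforcement learning (RL), different algorithms and hyperparameters produce different policies, and one must be chosen without trying it in the environment [6]. This task is called *offline policy selection* (OPS). It can be solved by estimating the value of every candidate, that is, by *off-policy evaluation* (OPE). Unfortunately, OPE can require a number of samples that is exponential in the horizon [7].

Liu et al. [5, Theorem 2] showed that OPS cannot escape such lower bounds. They use a construction of Wang et al. [7], in which the agent either follows a target policy or accepts a sure reward $r$. An OPS algorithm then reveals whether the policy is worth more or less than $r$, and bisection over $r$ turns these comparisons into an estimate.

The search accounts for most of that proof. One has to maintain an interval, track what each answer implies about its endpoints, count the rounds, and control the errors of all rounds together. The last step is delicate, since each query depends on the data used to answer it. This leads to our question: *can the reduction be done without a search?*

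Our first contribution is a positive answer. The queries are fixed in advance, the estimate is given by a formula, and its analysis is a single expectation bound. The resulting theorem keeps the accuracy, the parameter range and the MDP size of [5], and improves the failure probability.

Our second contribution, which the proof does not use, is an example showing that adaptivity is a real obstacle. With a sound OPS algorithm and a single dataset, bisection can fail with probability one.

## 2 Background

We consider finite Markov decision processes (MDPs) with $S$ states, $A\ge 2$ actions, horizon $H$ and a fixed initial state. Rewards lie in $[0,r_{\max}]$, and we set $V:=Hr_{\max}$. The value $J_M(\pi)\in[0,V]$ of a policy $\pi$ is its expected total reward in the MDP $M$.

A dataset consists of $n$ independent episodes generated by a behavior policy $\pi_b$. An OPS algorithm receives a dataset and a finite set $\Pi$ of policies, and returns a member of $\Pi$. An OPE algorithm receives a dataset and a target policy $\pi$, and returns a number. Both may be randomized.

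## 3 On the Reduction from OPE to OPS

We use the notions of soundness and sample complexity from [5].

**Definition 1** (Soundness). An OPS algorithm is *$(\varepsilon,\delta)$-sound* on $(M,\Pi)$ if, with probability at least $1-\delta$, its output has value at least $\max_{\pi\in\Pi}J_M(\pi)-\varepsilon$. An OPE algorithm is *$(\varepsilon,\delta)$-sound* on $(M,\pi)$ if, with probability at least $1-\delta$, its output is within $\varepsilon$ of $J_M(\pi)$.

**Definition 2** (Sample complexity). Let $\mathcal C$ be a class of instances $(M,\pi)$ with common states, actions, horizon and initial state. Then $N_{\rm OPE}(\mathcal C;\varepsilon,\delta)$ is the least $n$ such that, for some behavior policy, some algorithm using $n$ episodes is $(\varepsilon,\delta)$-sound on all of $\mathcal C$. For a class of instances $(M,\Pi)$, we define $N_{\rm OPS}$ in the same way.

### 3.1 OPS as a Price Comparison

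We recall the construction of [5, 7]. Given $(M,\pi)$ and a *price* $r\in[0,V]$, form an MDP $M_r$ by adding a new initial state $s_0$ and a terminal state $s_1$. At $s_0$, action $a_2$ pays nothing and leads to the initial state of $M$. Action $a_1$, like any further action, pays $r$ and leads to $s_1$. Thus $M_r$ has $S+2$ states and horizon $H+1$. (To keep rewards in $[0,r_{\max}]$, one may instead make $s_1$ absorbing and pay $r/H$ at each of the remaining $H$ steps.)

Let $\pi_1$ and $\pi_2$ take $a_1$ and $a_2$ at $s_0$, respectively, and follow $\pi$ inside $M$. With $J:=J_M(\pi)$, we have
$$J_{M_r}(\pi_1)=r,\qquad J_{M_r}(\pi_2)=J.$$
We record a selection of $\pi_2$ as the answer $+1$ and a selection of $\pi_1$ as the answer $-1$. An answer is **wrong** if it is $+1$ while $r>J+\varepsilon$, or $-1$ while $r<J-\varepsilon$. At any fixed price, an $(\varepsilon,\delta)$-sound OPS algorithm is wrong with probability at most $\delta$.

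For a class $\mathcal C$ of OPE instances, let
$$\mathcal C':=\{(M_r,\{\pi_1,\pi_2\}) : (M,\pi)\in\mathcal C,\ r\in[0,V]\}.$$

### 3.2 OPS is as Hard as OPE

**Theorem 1** (Lower bound for OPS). *Let $\varepsilon\in(0,V/3)$, $m:=\lceil\log_2(V/\varepsilon)\rceil$ and $\delta\in(0,1/m)$. For every class $\mathcal C$ of OPE instances,*
$$N_{\rm OPS}(\mathcal C';\varepsilon,\delta)\;\ge\;\tfrac1{76}\,N_{\rm OPE}\big(\mathcal C;\tfrac32\varepsilon,\delta\big).$$

The idea is to collect answers $X_1,\dots,X_K$ at the prices $\varepsilon,2\varepsilon,\dots,K\varepsilon$, where $K:=\lceil V/\varepsilon\rceil-1<2^m$. The running sum of error-free answers would rise until the price nears $J$ and fall afterwards. We therefore output its peak:
$$\hat J:=\big(k+\tfrac12\big)\varepsilon,\qquad k\in\operatorname*{arg\,max}_{0\le t\le K}\,(X_1+\dots+X_t).\tag{1}$$

**Lemma 1** (The peak is accurate). *Let $J\in[0,V]$, and let $X_1,\dots,X_K\in\{-1,+1\}$ have any joint distribution under which each $X_i$ is wrong with probability at most $p$. Then*
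$$\Pr\big(|\hat J-J|>\tfrac32\varepsilon\big)\le 4mp.$$

To see why, charge $1/j$ for a wrong answer at the $j$-th price outside $[J-\varepsilon,J+\varepsilon]$, on either side. The expected total charge is at most $2mp$. A misplaced peak requires half of the first $\ell$ answers on one side to be wrong, for some $\ell$. This costs at least $1/2$, whatever $\ell$ is.

The theorem follows by taking each $X_i$ to be a majority vote over a constant number of batches of data. Appendices B.1 and B.2 contain the complete proofs.

### 3.3 Implication: OPE Lower Bounds Transfer at the Same Confidence

Theorem 2 of [5] starts from a worst-case lower bound for OPE with $S$ states and horizon $H$. For the range of $(\varepsilon,\delta)$ above, it concludes that $(\varepsilon,\delta)$-sound OPS with $S+2$ states and horizon $H+1$ obeys the same bound, up to a constant factor, evaluated at accuracy $3\varepsilon/2$ and failure probability $m\delta$. (Appendix B.4 discusses the notation of [5].) This follows from Theorem 1, since
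$$N_{\rm OPE}\big(\mathcal C;\tfrac32\varepsilon,\delta\big)\ge N_{\rm OPE}\big(\mathcal C;\tfrac32\varepsilon,m\delta\big).$$

The reduction also works for one behavior policy and one instance at a time. Suppose the OPE algorithm that we build is not sound on some $(M,\pi)$. Then the OPS algorithm is not sound on one of the MDPs $M'=M_{i\varepsilon}$, with the two candidates $\pi_1,\pi_2$.

## 4 Comparison to the Bisection Proof

The proof in [5] starts with the interval $[0,V]$ and queries its midpoint. It keeps the upper half on the answer $+1$ and the lower half on $-1$, and repeats until the length is at most $\varepsilon$. A union bound over the $m$ calls is then used to bound the failure probability by $m\delta$.

With fresh data for each call this step is valid, but the lower bound loses a factor of $m$. With a single dataset the prices depend on the data, whereas soundness covers only fixed prices. The bound $m\delta$ can then fail.

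**Proposition 1** (Bisection on one dataset). *Let $m\ge5$, $\varepsilon=1$, $V=2^m$ and $\delta=1/(2m-4)<1/m$. There are a class $\mathcal C$ and an OPS algorithm, $(\varepsilon,\delta)$-sound on $\mathcal C'$, such that bisection on a single dataset has error greater than $3\varepsilon/2$ with probability one on some member of $\mathcal C$.*

Bisection can be repaired. Its first wrong answer must lie on the error-free search path for $J-\varepsilon$ or on that for $J+\varepsilon$. This gives the bound $2m\delta$, which amplification can bring down to $m\delta$. Table 1 compares the repaired proof with ours. Both use the construction of Section 3.1 and a constant amount of amplification.

**Table 1.** The two reductions.

| | Bisection, repaired | This paper |
|---|---|---|
| Prices | depend on the data | fixed in advance |
| Estimate | output of a loop | formula (1) |
| Analysis | interval invariant, round count, two reference paths, union bound | one use of Markov's inequality |
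| OPS calls | $O(\log(V/\varepsilon))$ | $O(V/\varepsilon)$ |

Our reduction makes more calls. They all reuse the same episodes, so their number does not affect the sample complexity.

## 5 Conclusion

The hardness of OPS can be derived from that of OPE without a search. It is enough to fit a threshold to the answers of the OPS algorithm on a fixed grid. The analysis uses only the error probability of each individual answer, so reusing the data needs no separate justification. We have not optimized the constant $76$.

## A Related Work

In offline RL, Wang et al. [7] use one sure reward to carry a particular lower bound from evaluation to policy optimization. The general theorem, and the idea of varying the reward, are due to Liu et al. [5]. We know of no other proof of their theorem. Bastani et al. [1] study reductions among different tasks: finding an optimal policy, finding an improving policy, and deciding whether an improving policy exists.

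In statistics, Donoho and Liu [2] build estimators of a functional from tests by binary search. Langford and Zadrozny [4] combine classifiers at many thresholds non-adaptively to estimate a probability. They count the positive answers rather than locating a peak.

The rule (1) is classical. It is empirical risk minimization over thresholds. For independent errors of a common rate below $1/2$, it is a maximum likelihood change-point estimator of the kind studied in [3]. Our charging step is the elementary inequality $\frac1\ell\sum_{j\le\ell}w_j\le\sum_j w_j/j$ for $w_j\ge0$, and amplification by majority vote is standard. Our contribution is to use these tools, under arbitrary dependence, in place of the search.

## B Technical Details

### B.1 Proof of Lemma 1

Number the grid prices above $J+\varepsilon$ as $1,2,\dots$, moving away from $J$, and do the same for those below $J-\varepsilon$. Charge $1/j$ for a wrong answer at a price numbered $j$, and let $W$ be the total charge. Since $K<2^m$,
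$$\mathbb E[W]\le 2p\Big(1+\frac12+\dots+\frac1K\Big)\le 2mp.$$

If $\hat J>J+\frac32\varepsilon$, then the price $k\varepsilon$ lies above $J+\varepsilon$. Let $\ell$ be its number. Maximality of $k$ gives $X_{k-\ell+1}+\dots+X_k\ge0$.

If $\hat J<J-\frac32\varepsilon$, then the price $(k+1)\varepsilon$ lies below $J-\varepsilon$. Let $\ell$ be its number. Maximality of $k$ gives $X_{k+1}+\dots+X_{k+\ell}\le0$.

In both cases, at least half of the answers numbered $1,\dots,\ell$ on that side are wrong. Each costs at least $1/\ell$, so $W\ge\frac12$. By Markov's inequality, this has probability at most $4mp$. ∎

### B.2 Proof of Theorem 1

Let $\mathcal L$ be $(\varepsilon,\delta)$-sound on $\mathcal C'$ with $n$ episodes from a behavior policy $\pi_b'$, and let $\pi_b$ be the restriction of $\pi_b'$ to the original states. We estimate $J$ from $76n$ episodes of $\pi_b$ in $M$.

An episode in $M$ can be turned into an episode of $\pi_b'$ in $M_r$ without knowing $M$. Draw $a\sim\pi_b'(\cdot\mid s_0)$. If $a=a_2$, prepend $(s_0,a_2,0)$. Otherwise, replace the episode by $(s_0,a,r,s_1)$. Hence a batch of $n$ episodes lets us run $\mathcal L$ at any price, and at each fixed price the answer is wrong with probability at most $\delta$.

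Suppose $\delta\le\frac13$. Split the data into $76$ batches. At each price $i\varepsilon$, run $\mathcal L$ independently on every batch, and let $X_i$ be the majority answer, with ties broken arbitrarily. If $X_i$ is wrong, then at least $38$ runs are wrong. There are at most $2^{76}$ such patterns of errors, each of probability at most $(\delta(1-\delta))^{38}$. So $X_i$ is wrong with probability at most
$$\big(4\delta(1-\delta)\big)^{38}\le(4\delta)^2\big(\tfrac89\big)^{36}\le\frac{\delta^2}{4},$$
where we used $(8/9)^6<1/2$. By Lemma 1, the estimate (1) satisfies
$$\Pr\big(|\hat J-J|>\tfrac32\varepsilon\big)\le m\delta^2.\tag{2}$$
This is less than $\delta$ because $\delta<1/m$.

If $\delta>\frac13$, then $m=2$ and $V\le4\varepsilon$, and one call at the price $2\varepsilon$ suffices. Unless it is wrong, its answer $X$ places $J$ within $\frac32\varepsilon$ of $(2+X/2)\varepsilon$. ∎

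### B.3 Proof of Proposition 1

Let $\mathcal C$ contain one MDP with $H=2$ for each $J\in[0,V]$. All its rewards equal $J/2$, and its first transition leads to a uniformly random state $(\sigma,j)\in\{-1,+1\}\times\{1,\dots,m-2\}$. Every policy has value $J$.

The dataset is one episode of $M$, to which, as in [5], we add a transition that shows $r$. The OPS algorithm thus sees $J$, $r$ and $(\sigma,j)$. Let it answer $\sigma$ when $r=J$, select the worse policy when $r=J+\sigma2^j$, and select the better policy otherwise. For fixed $J$ and $r$, at most one of the $2m-4$ values of $(\sigma,j)$ causes a suboptimal selection. The algorithm is therefore $(1,\delta)$-sound.

Now let $J=V/2$. The first query is $J$, and the answer sends the search to side $\sigma$. It then queries $J+\sigma2^{m-2},J+\sigma2^{m-3},\dots$ until it reaches $J+\sigma2^j$. There it receives a wrong answer and keeps the half farther from $J$. Its final error is at least $2^j\ge2$, for every $(\sigma,j)$. ∎

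### B.4 The Parameters in the Original Statement

The logarithm in [5] counts bisection steps, so we take it to base $2$. The accuracy argument in the conclusion of their theorem is printed as "$3/2\varepsilon$". Their proof sets the OPS tolerance to two thirds of the OPE accuracy, so the OPE accuracy is $\frac32\varepsilon$, as in Section 3.3.

The printed expression could also be read as the inverse accuracy $3/(2\varepsilon)$. That version follows by multiplying the rewards of $M$ by $9/4$ before forming $M_r$. (The construction in [5] does not preserve the reward bound either.) The scaling increases $m$ by at most $2$. For $\delta\le\frac13$, inequality (2), which does not use $\delta<1/m$, gives accuracy $\frac49\cdot\frac32\varepsilon=\frac23\varepsilon$ with failure probability at most $(m+2)\delta^2\le m\delta$. For $\delta>\frac13$ we have $m=2$ and $V\le4\varepsilon$, and a uniform guess from $\{\frac23\varepsilon,2\varepsilon,\frac{10}3\varepsilon\}$ fails with probability at most $\frac23<m\delta$.
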